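# Minimax inference for a precision matrix entry from unbalanced machines when some are corrupted

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observations from a Gaussian graphical model with $p$ variables, maximal degree $d\ge2$ and bounded spectrum are held by $K$ machines of unequal sizes. Up to $q<K/2$ machines may report arbitrary data. We determine, up to constant factors, the shortest fixed-length confidence interval for an entry of the precision matrix. Let $N_j$ be the number of observations outside the $j$ largest machines, and assume that $p\ge d^3$, that each machine has at least three observations and that $N_{2q}\ge\log^3(q+1)$. The optimal length is of order $\min\{1,\rho+(d\log p)/N_q\}$ if the corrupted machines cannot see the honest data, and $\min\{1,\rho+(d\log p)/N_{2q}\}$ if they can. Here $\rho$ is an explicit function of $q$ and the sizes alone. For unbalanced splits the first length can tend to zero while the second does not. We also show that, for $q\ge1$ and total sample size $n$, the normal limit of the uncorrupted pooled analysis is attainable if and only if $d\log p=o(\sqrt n)$ and the $q^2$ largest machines hold a vanishing share of the data. The estimators need one round of communication, but they use exhaustive search.

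**Keywords:** Gaussian graphical models, Precision matrix, Unbalanced distributed setting, Byzantine machines, Minimax rate, Asymptotic efficiency.

## 1 Introduction

The precision matrix $\Theta$ of a Gaussian vector records its conditional independence graph, so inference on an edge is inference on one entry of $\Theta$. For a single sample of size $n$, with $p$ variables and maximal degree $d$, Ren et al. [2015] found the minimax rate $n^{-1/2}+(d\log p)/n$ for an entry. Jankova and van de Geer [2015] obtained confidence intervals by de-biasing the graphical Lasso.

When the data are split equally over $K$ machines, de-biased local estimators can be averaged, as in Arroyo and Hou [2016] and, for regression, Battey et al. [2018]. Nezakati and Pircalabelu [2023] took up the case of unequal sizes $n_1\ge\dots\ge n_K$. They weight the local estimators by inverse estimated variances and recover the normal limit of the pooled analysis, under irrepresentability, a sparsity condition at the smallest machine and an upper bound on $K$. Their leading example has two powerful machines and many weak ones.

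Their machines transmit $p\times p$ matrices. If every machine can be trusted, messages of that length let the centre rebuild the pooled sample covariance, and the split becomes irrelevant. The split does matter when some sources may be faulty or hostile, which is a standard concern in the federated applications that motivate their work. The largest machines are then both the most informative and the most dangerous. One of them can ruin a weighted average, while an unweighted median ignores the sizes. We ask what accuracy remains possible for a given split.

Corrupted, or Byzantine, machines have mostly been studied with equal sizes. For $q$ corrupted machines among $K$ of size $m$, a cost of order $q/(K\sqrt m)$ appears in Yin et al. [2018], Qiao and Valiant [2018] and Zhu et al. [2023]. Robust merging and its normal limits are treated by Minsker [2019] and Tu et al. [2021]. Portnoy et al. [2022] propose truncating the declared sizes of unequal machines. Chen et al. [2018] and Loh and Tan [2018] study covariance and precision matrices when single observations or cells are contaminated. We know of no matching upper and lower bounds for general sizes.

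This paper provides such bounds. Write $N_j=\sum_{k>j}n_k$. Under assumptions (A1) and (A2) below, Theorems 1 and 2 show that the minimax rate for an entry, truncated at one, is

$$
\rho+\frac{d\log p}{N_q}\qquad\text{or}\qquad\rho+\frac{d\log p}{N_{2q}}. \tag{1}
$$

The first rate applies when the corrupted machines cannot see the honest data, and the second when they can. The quantity $\rho$, defined in (3), does not depend on $d$ or $p$. Thus, in the first case, corruption affects the dimension-dependent term no more than the loss of the $q$ largest machines would. With two powerful machines and $q=1$, the difference between the two rates can decide whether a consistent estimator exists. Theorem 3 gives a necessary and sufficient condition for the limit law of Nezakati and Pircalabelu [2023] to remain attainable. That condition involves the $q^2$ largest machines.

The proofs use several known ideas. Bounded scores and least favourable contaminations go back to Huber [1965]. Forming a short list from untrusted data and choosing from it with little further data is the theme of Charikar et al. [2017], although here no data are verified. Our list is built by mixing past posteriors (Bousquet and Warmuth [2002]) and analysed with an exponential-moment argument as in Zhang [2006]. The families of sets in Lemma 4 are weighted relatives of superimposed codes (Kautz and Singleton [1964]). A separation between the two kinds of adversary was found for mean testing by Canonne et al. [2023].

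Section 2 sets out the model and the rate $\rho$. Section 3 reduces the problem to the estimation of a scale, and Section 4 constructs the combined estimators. Section 5 proves the lower bounds, Section 6 treats efficiency and Section 7 concludes.

## 2 Notation and preliminaries

Machine $k$ holds an $n_k\times p$ matrix $\mathbf X_k$, and all rows are independent $\mathcal N_p(0,\Sigma)$ vectors with $\Sigma=\Theta^{-1}$. The sizes $n_1\ge\dots\ge n_K$ are known and sum to $n$. For a set $S$ of machines, put $n(S)=\sum_{k\in S}n_k$. The target is $\Theta_{12}$. We make two assumptions.

(A1) The matrix $\Theta$ belongs to the class $\mathcal G$ of symmetric matrices with eigenvalues in $[1/\Lambda,\Lambda]$ and at most $d$ non-zero off-diagonal entries per row. Here $\Lambda\ge2$ is fixed, $d\ge2$ and $p\ge d^3$.

No irrepresentability or minimal signal condition is imposed.

(A2) The number $q$ satisfies $0\le2q<K$. Moreover, $n_K\ge3$ and $N_{2q}\ge\log^3(q+1)$.

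The last inequality is automatic when $q\le K/3$, since then $N_{2q}\ge3q$. The sizes are otherwise arbitrary.

An adversary, who knows $\Theta$ and the estimator, replaces the data on a set $B$ of at most $q$ machines. It is *blind* if $B$ and the replacements are drawn independently of the original data. It is *omniscient* if they may depend on all the data. Letting a blind adversary read the data on $B$ adds nothing, because it can simulate them.

Fix $\alpha\in(0,1/4]$. Let $R_{\rm blind}$ be the infimum of all $R$ for which some estimator satisfies $\mathbb P(|\hat\Theta_{12}-\Theta_{12}|>R)\le\alpha$ for every $\Theta\in\mathcal G$ and every blind adversary. Define $R_{\rm omni}$ likewise. These are the optimal half-lengths of fixed-length confidence intervals. Estimators may depend on $q,d,\Lambda,\alpha$ and the sizes. Constants $c,C>0$ depend only on $\Lambda$ and $\alpha$ and may change between occurrences.

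We write $\Phi$ for the standard normal distribution function. We repeatedly use Gaussian concentration: an $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2L^2/2}$ for all $t$.

For $x>0$, let $\varphi(x)=(1-e^{-x^2})^{1/2}$ and $\omega(x)=x^2/\varphi(x)$. Both functions increase, and

$$
\varphi(x)\le x\le\omega(x)\le x+x^2,\qquad \tfrac12e^{-x^2}\le1-\varphi(x)\le e^{-x^2}. \tag{2}
$$

Define

$$
J(\Delta)=\max\Big\{j\le K:\sum_{k\le j}\varphi(\Delta\sqrt{n_k})\le2q\Big\},\qquad \rho=\sup\{\Delta>0:\Delta^2N_{J(\Delta)}\le1\}. \tag{3}
$$

Informally, $\varphi(\Delta\sqrt{n_k})$ is the expected number of corruptions needed to hide a change of size $\Delta$ from machine $k$. Two competing hypotheses have a joint budget of $2q$, which hides the change from the $J(\Delta)$ largest machines. The rate $\rho$ is the largest change that the other machines cannot detect. Note that $J(\Delta)\ge2q$ and that $J$ is non-increasing. Hence $\Delta^2N_{J(\Delta)}\le1$ for $\Delta<\rho$, and $\Delta^2N_{J(\Delta)}>1$ for $\Delta>\rho$.

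**Lemma 1** Assume (A2).

(i) $\max\{N_{2q}^{-1/2},\,q/N_q\}\le\rho\le C\{(q+1)/N_{2q}\}^{1/2}$.

(ii) If $2\rho<\delta\le1$ and $H=\delta N_{J(\delta)}$, then

$$
1+\log K+\delta^2N_{2q}+\sum_{k\le2q}e^{-\delta^2n_k}\le CH.
$$

*Proof* The bound $\rho\ge N_{2q}^{-1/2}$ follows from $J\ge2q$. If $q\ge1$ and $\Delta=q/N_q$, bound $\varphi$ by one on the first $q$ machines and by $\Delta n_k$ on the others. This gives $J(\Delta)=K$, so $\rho\ge q/N_q$.

For any $\Delta$, write $x_k=\Delta\sqrt{n_k}$, $\varphi_k=\varphi(x_k)$, $J=J(\Delta)$ and $D=\sum_{k\le2q}(1-\varphi_k)$. By definition, $\sum_{2q<k\le J}\varphi_k\le D$. Since $x_k^2=\omega(x_k)\varphi_k$,

$$
\Delta^2(N_{2q}-N_J)\le\omega(x_{2q+1})D\le\sum_{k\le2q}\omega(x_k)(1-\varphi_k). \tag{4}
$$

The function $\omega(1-\varphi)$ is bounded, so $\Delta^2N_{2q}\le1+Cq$ for $\Delta<\rho$. This proves (i).

Now take $\Delta=\delta$. As $\delta/2>\rho$, we have $J(\delta/2)<K$, and so $\sum_k\varphi(x_k/2)>2q\ge\sum_{k\le J}\varphi_k$. The ratio of $\omega(x)\{1-\varphi(x)\}$ to $\varphi(x)-\varphi(x/2)$ is continuous and has finite limits at $0$ and $\infty$. Therefore

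$$
\sum_k\omega(x_k)(1-\varphi_k)\le C\sum_k\{\varphi_k-\varphi(x_k/2)\}\le C\sum_{k>J}\varphi_k\le CH. \tag{5}
$$

Together with (4) and $\delta\le1$, this gives $\delta^2N_{2q}\le CH$.

Next, $D\le2\sum_k\varphi_k(1-\varphi_k)$. This is immediate if $\varphi_{2q+1}\ge1/2$, and otherwise it follows from $D<\sum_{k>2q}\varphi_k$. By (2) and (5), $\sum_{k\le2q}e^{-x_k^2}\le2D\le CH$.

Finally, $\delta>\rho$ gives $H>1/\delta\ge1$, whence $N_{2q}\le CH^3$. By (A2) and $K\le2q+N_{2q}$, we obtain $\log K\le CH$. □

## 3 Distributed estimation of a residual scale

Let $e=e_1+e_2$ or $e=e_1-e_2$, where $e_1,e_2$ are coordinate vectors. The two values of $e^\top\Theta e$ differ by $4\Theta_{12}$, so it suffices to estimate each of them. Fix $e$ and put

$$
\sigma_*^2=\frac1{e^\top\Theta e},\qquad u_*=\sigma_*^2\Theta e,\qquad \mathcal U=\{u:e^\top u=1,\ \|u\|_2\le\Lambda^2\}.
$$

Then $\sigma_*^2\in[1/(2\Lambda),\Lambda/2]$, and $u_*\in\mathcal U$ has at most $2d+2$ non-zero entries. For $u\in\mathcal U$ we have $(u-u_*)^\top\Sigma u_*=0$. Define the excess

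$$
r^2(u)=(u-u_*)^\top\Sigma(u-u_*)/\sigma_*^2,
$$

which is convex and at most $C$ on $\mathcal U$. For an uncorrupted sample $\mathbf X$ of size $m$,

$$
\mathbf Xu=\sigma_*\{\zeta+r(u)\zeta'\}, \tag{6}
$$

where $\zeta=\mathbf Xu_*/\sigma_*$ and $\zeta'$ are independent standard Gaussian vectors in $\mathbb R^m$. Only $\zeta'$ depends on $u$.

For $N\ge2$, taking a net on each possible support gives a deterministic set $\mathcal L_N\subset\mathcal U$ such that, for every $\Theta\in\mathcal G$,

$$
\min_{u\in\mathcal L_N}r^2(u)\le\frac1N,\qquad \log|\mathcal L_N|\le Cd\log(pN)\le C(d\log p+N^{1/3}). \tag{7}
$$

The last inequality is clear if $N\le p^4$, and otherwise $d\le p\le N^{1/4}$.

Let $\ell(u)=(\|\mathbf Xu\|_2^2-\|\mathbf Xu_*\|_2^2)/\sigma_*^2$. Integrating first over $\zeta$ in (6) gives $\mathbb Ee^{-\gamma\ell(u)}=\{1+2\gamma(1-2\gamma)r^2(u)\}^{-m/2}$ whenever the bracket is positive. Hence there is $c_1>0$ such that, for $u\in\mathcal U$ and $1/(4\Lambda^2)\le\gamma\le1/4$,

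$$
\mathbb Ee^{-\gamma\ell(u)}\le e^{-c_1mr^2(u)},\qquad\text{and}\qquad \mathbb Ee^{\ell(u)/4}\le e^{mr^2(u)}\ \text{ if }r^2(u)\le1. \tag{8}
$$

**Lemma 2** Let $\mathcal L\subset\mathcal U$ be finite and deterministic, let $u_0\in\mathcal L$ have $r^2(u_0)\le1$, and let $\hat u$ minimize $\|\mathbf Xu\|_2$ over $\mathcal L$. With probability at least $1-2e^{-t}$,

$$
c_1r^2(\hat u)\le r^2(u_0)+(\log|\mathcal L|+2t)/m.
$$

*Proof* Apply Markov's inequality to (8). With the stated probability, $c_1mr^2(u)\le\ell(u)/4+\log|\mathcal L|+t$ for all $u\in\mathcal L$, and $\ell(u_0)/4\le mr^2(u_0)+t$. Now use $\ell(\hat u)\le\ell(u_0)$. □

Each machine takes three disjoint parts $\mathbf X_k^{(1)},\mathbf X_k^{(2)},\mathbf X_k^{(3)}$ of its sample, each of size $m_k=\lfloor n_k/3\rfloor\ge n_k/5$, and transmits their Gram matrices. The estimators below are computed from the received, possibly corrupted, versions.

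We first estimate $\sigma_*$ from a given $u$ with small excess. Let $A$ be a large absolute constant, let $\rho<\Delta\le1/(4A)$, and put

$$
\varepsilon=A\Delta,\quad J=J(\Delta),\quad x_k=\Delta\sqrt{n_k},\quad a_k=\varepsilon\sqrt{m_k},\quad \bar w=\omega(x_{J+1}),\quad w_k=\min\{\omega(x_k),\bar w\}.
$$

In particular, the $J+1$ largest machines receive equal weights. Define non-decreasing scores by

$$
\psi_k(t)=\begin{cases}\frac12\,\mathrm{sign}(t-\sqrt{2m_k}),&a_k\ge30,\\ \Phi(t-\sqrt{2m_k})-b_k,&a_k<30,\end{cases}
$$

where $b_k$ is chosen so that $\psi_k\big((m_k+\chi^2_{m_k})^{1/2}\big)$ has mean zero. Set

$$
\Psi(u,s)=\sum_{k=1}^Kw_k\,\psi_k\Big(\sqrt{m_k+\|\mathbf X_k^{(3)}u\|_2^2/s^2}\Big),\qquad \hat s(u)=\inf\{s>0:\Psi(u,s)\le0\}. \tag{9}
$$

**Lemma 3** Let $\mathcal V\subset\mathcal U$ be a finite deterministic set on which $r^2\le\Delta$. With probability at least

$$
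1-2e^{-\Delta^2N_J/8}-2|\mathcal V|e^{-\Delta N_J/8},
$$

we have $\sigma_*/(1+\varepsilon)\le\hat s(u)\le\sigma_*/(1-\varepsilon)$ for all $u\in\mathcal V$ and all ways of corrupting at most $q$ machines.

The union bound over $\mathcal V$ is paid against $\Delta N_J$, which is much larger than $\Delta^2N_J$. This is why the dimension enters (1) without a square root.

*Proof* The function $\Psi(u,\cdot)$ is non-increasing, and corruption changes it by at most $q\bar w$. Fix a sign $\pm$ and let $\kappa=1\pm\varepsilon\in[3/4,5/4]$. It suffices to show that $\pm\Psi(u,\sigma_*/\kappa)>q\bar w$ on the uncorrupted data. By (6), this quantity equals $\sum_kY_k$, where

$$
Y_k=\pm w_k\psi_k(t_k),\qquad t_k=(m_k+\kappa^2\|\zeta_k+r\zeta_k'\|_2^2)^{1/2},\qquad r=r(u).
$$

*Step 1: the margin.* Put $\varphi_k=\varphi(x_k)$ and $\varphi_k^+=\varphi_k+\frac12\min\{\varphi_k,1-\varphi_k\}$. Since $\sum_{k\le J+1}\varphi_k>2q$, we have

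$$
\sum_{k\le J+1}\varphi_k^+\ge2q+\tfrac12\varphi_{J+1}.
$$

This is clear if $\varphi_{J+1}\le1/2$. Otherwise the sum equals $\sum_{k\le J+1}(1+\varphi_k)/2$, which exceeds $(J+1)/2+q\ge2q+1/2$. As $w_k\varphi_k=x_k^2$ for $k>J$, it follows that

$$
\Gamma:=\sum_kw_k\varphi_k^+-2q\bar w\ge\Delta^2N_J/2.
$$

We shall construct variables $\bar Y_k$, depending on $\zeta_k$ but not on $u$, such that

$$
\mathbb E\big[e^{-(Y_k-\bar Y_k)/\Delta}\,\big|\,\zeta_k\big]\le1,\qquad \mathbb Ee^{-\bar Y_k}\le e^{-w_k\varphi_k^+/2}. \tag{10}
$$

By independence and Markov's inequality, $\sum_k\bar Y_k>q\bar w+\Gamma/4$ except with probability $e^{-\Gamma/4}$. For each $u$, also $\sum_k(Y_k-\bar Y_k)>-\Gamma/4$ except with probability $e^{-\Gamma/(4\Delta)}$. The lemma therefore follows from (10).

Drop the index $k$ and let $\tau=(m+\kappa^2\|\zeta\|_2^2)^{1/2}$, which is $\kappa$-Lipschitz in $\zeta$. Given $\zeta$, the variable $t$ is convex and $\kappa r$-Lipschitz in $\zeta'$, with $\mathbb E[t^2\mid\zeta]=\tau^2+\kappa^2r^2m$. Jensen's inequality gives

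$$
\tau\le\mathbb E[t\mid\zeta]\le\tau+\Delta\sqrt m. \tag{11}
$$

Note also that $a\ge Ax/\sqrt5$.

*Step 2: machines with $a<30$.* For large $A$ we have $x\le1$, and hence $w\le2x$. Take

$$
\bar Y=\pm w\psi(\tau)-2w\Delta\sqrt m-w^2.
$$

Since $|\psi'|,|\psi''|\le1$ and $\mathrm{Var}(t\mid\zeta)\le2\Delta$, (11) gives $|\mathbb E[\psi(t)\mid\zeta]-\psi(\tau)|\le2\Delta\sqrt m$. Gaussian concentration in $\zeta'$ then yields the first bound in (10).

As a function of $\kappa\in[1-\varepsilon,1+\varepsilon]$, the mean $\mathbb E\psi(\tau)$ vanishes at $1$ and has derivative $\mathbb E[\Phi'(\tau-\sqrt{2m})\kappa\|\zeta\|_2^2/\tau]$. The event $\sqrt m\le\|\zeta\|_2\le\sqrt m+3$ has probability bounded below by a positive absolute constant. On it, $|\tau-\sqrt{2m}|\le34$ and $\kappa\|\zeta\|_2^2/\tau\ge0.6\sqrt m$. Thus $\pm\mathbb E\psi(\tau)\ge c_0a$ for an absolute $c_0>0$. By Hoeffding's lemma, for large $A$,

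$$
\log\mathbb Ee^{-\bar Y}\le-w(c_0a-2x-9w/8)\le-wx\le-w\varphi^+/2.
$$

*Step 3: machines with $a\ge30$.* We have $\pm\{(\mathbb E\tau^2)^{1/2}-\sqrt{2m}\}\ge0.6a$ and $|\mathbb E\tau-(\mathbb E\tau^2)^{1/2}|\le5/4$. For $A\ge10$, also $\Delta\sqrt m\le a/10$. By (11), $Y=w/2$ whenever both $|\tau-\mathbb E\tau|$ and $|t-\mathbb E[t\mid\zeta]|$ are at most $a/5$. The first condition fails with probability at most $2e^{-a^2/80}$. Given $\zeta$, the second fails with probability at most $2e^{-a^2/(80\Delta)}$.

Let $I$ indicate failure of the first condition, let $\eta=e^{-x^2}/16$, and take $\bar Y=w(1/2-I-\eta)$. Since $w\le1+2x^2$ and $a^2\ge450+A^2x^2/10$, we have $2e^{w-a^2/80}\le\eta$ for $A\ge50$.

If $I=1$, then $Y\ge\bar Y$. If $I=0$, the inequality $e^y-1\le ye^y$ and $\Delta\le1$ give

$$
\mathbb E\big[e^{-(Y-\bar Y)/\Delta}\mid\zeta\big]\le e^{-w\eta/\Delta}\Big\{1+\frac{2w}\Delta e^{(w-a^2/80)/\Delta}\Big\}\le1.
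$$

In the same way $\mathbb Ee^{wI}\le e^{w\eta}$, so $\log\mathbb Ee^{-\bar Y}\le-\frac w2(1-4\eta)$. By (2), $1-4\eta\ge1-(1-\varphi)/2\ge\varphi^+$. This proves (10). □

## 4 Combined estimator across untrusted sub-samples

Lemma 3 needs a pilot vector $u$. An omniscient adversary can correlate any pilot that uses its machines with the noise in the third parts. We therefore compute pilots on many subsets of machines, chosen so that any two guesses of the corrupted set leave one subset untouched. The number of subsets must be small enough for the union bound in Lemma 3.

**Lemma 4** Assume (A2), let $2\rho<\delta\le1$ and put $H=\delta N_{J(\delta)}$. There is a family $\mathcal S$ of sets of machines such that $\log|\mathcal S|\le CH$, every $S\in\mathcal S$ has $n(S)\ge N_{2q}/2$, and every set of at most $2q$ machines is disjoint from some $S\in\mathcal S$.

*Proof* Let $x_k=\delta\sqrt{n_k}$ and $T_*=\{1,\dots,2q\}$. Draw a random set $S$ as follows. Include each $k\in T_*$ independently with probability $\pi_k=\frac12\max\{e^{-x_k^2},1/K\}$. Independently, with probability $1/2$ add no other machine, and with probability $1/2$ add a uniformly random subset of $T_*^c$.

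By Lemma 1(ii), $\prod_{k\in T_*}(1-\pi_k)\ge e^{-CH}$. If $T\subset T_*$ has $n(T)\le N_{2q}$, the same lemma and $1\le x^2+e^{-x^2}$ give

$$
|T|\le CH,\qquad \sum_{k\in T}\log(1/\pi_k)\le|T|+\delta^2n(T)\le CH. \tag{12}
$$

Fix $F$ with $|F|\le2q$ and let $T_0=T_*\setminus F$. We claim that, with probability at least $e^{-CH}$, the set $S$ avoids $F$ and has $n(S)\ge N_{2q}/2$.

Suppose first that $n(T_0)\ge N_{2q}$, and take a minimal $T\subset T_0$ with $n(T)\ge N_{2q}$. After one element is removed, (12) applies. That element has $\log(1/\pi_k)\le\log(2K)\le CH$. Hence $\mathbb P(S=T)\ge e^{-CH}$.

Suppose next that $n(T_0)<N_{2q}$. Then (12) applies to $T_0$, and $|F\setminus T_*|\le|T_0|\le CH$. A uniformly random subset carries at least half of the total size with probability at least $1/2$. So, with probability at least $e^{-CH}$, we have $S\cap T_*=T_0$, $S\cap F=\emptyset$ and $n(S)\ge n(F^c)/2\ge N_{2q}/2$. This proves the claim.

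There are at most $(K+1)^{2q}$ sets $F$. With positive probability, $\lceil e^{CH}\{1+2q\log(K+1)\}\rceil$ independent copies of $S$ serve all of them. Discard the copies with $n(S)<N_{2q}/2$ and use $\log K\le CH$. □

Given a finite list $\mathcal L\subset\mathcal U$, let $\hat u_S$ minimize $\sum_{k\in S}\|\mathbf X_k^{(2)}u\|_2^2$ over $\mathcal L$. Use (9) with $\Delta=C_0\delta$, and define the combined estimator

$$
\hat\sigma=\min_{|B'|\le q}\ \max_{S\in\mathcal S:\,S\cap B'=\emptyset}\ \hat s(\hat u_S). \tag{13}
$$

**Lemma 5** There are constants $C_0,\delta_0,C$ with the following property. Let $\mathcal L$ be deterministic, and suppose that $2\rho<\delta\le\delta_0$, $\log|\mathcal L|\le\delta N_{2q}$ and $\min_{\mathcal L}r^2\le\delta$. Then, for every omniscient adversary,

$$
\mathbb P\big(|\hat\sigma^{-2}-e^\top\Theta e|>C\delta\big)\le\alpha/4.
$$

*Proof* Let $u_S$ be the pilot computed from the uncorrupted data on $S$. It uses at least $N_{2q}/10$ observations. Apply Lemma 2 with $t=\log(16|\mathcal S|/\alpha)$, noting that $t\le CH\le C\delta N_{2q}$. With probability at least $1-\alpha/8$, every $S\in\mathcal S$ has $r^2(u_S)\le C\delta$, which is at most $\Delta$ for large $C_0$.

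These pilots are independent of the uncorrupted third parts. Moreover, $\Delta^2N_{J(\Delta)}\ge C_0^2$ and $\Delta N_{J(\Delta)}\ge C_0H$. Take $C_0$ large and $\delta_0=1/(4AC_0)$. Conditionally on such pilots, Lemma 3 shows that with probability at least $1-\alpha/8$ all the values $\hat s(u_S)$ lie in $[\sigma_*/(1+\varepsilon),\sigma_*/(1-\varepsilon)]$.

If $S$ avoids the corrupted set $B$, then $\hat u_S=u_S$. Taking $B'=B$ in (13) gives $\hat\sigma\le\sigma_*/(1-\varepsilon)$. For any $B'$, some $S\in\mathcal S$ avoids $B\cup B'$, so $\hat\sigma\ge\sigma_*/(1+\varepsilon)$. The result follows from $\sigma_*^{-2}\le2\Lambda$. □

Against a blind adversary, the net can first be reduced to a list of only $2q$ vectors. Let $\nu_1$ be uniform on $\mathcal L_{N_q}$. For $k=1,\dots,2q$, define probability distributions $\nu_k',\nu_{k+1}$ and a vector $\tilde u_k\in\mathcal U$ by

$$
\nu_k'(u)\propto\nu_k(u)\exp\Big\{-\frac{\|\mathbf X_k^{(1)}u\|_2^2}{2\Lambda}\Big\},\qquad \nu_{k+1}=\frac{\nu_k+\nu_k'}2,\qquad \tilde u_k=\sum_uu\,\nu_k'(u).
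$$

Because of the averaging step, a corrupted machine can at most halve the mass of a good candidate.

**Lemma 6** If $N_q\ge2N_{2q}$, then for every blind adversary

$$
\mathbb E\min_{k\le2q}r^2(\tilde u_k)\le C\{\rho+(d\log p)/N_q\}.
$$

*Proof* Condition on $B$ and the replacements, and let $G=\{1,\dots,2q\}\setminus B$. For $k\in G$, the distribution $\nu_k$ is independent of $\mathbf X_k^{(1)}$. Let $\ell_k$ be the function $\ell$ for this sample, let $\gamma=\sigma_*^2/(2\Lambda)$, and put $Z_k=\sum_u\nu_k(u)e^{-\gamma\ell_k(u)}$. By convexity and (8),

$$
\mathbb E\big[Z_ke^{c_1m_kr^2(\tilde u_k)}\big]\le\mathbb E\sum_u\nu_k(u)e^{-\gamma\ell_k(u)+c_1m_kr^2(u)}\le1.
$$

Jensen's inequality gives $c_1m_k\mathbb Er^2(\tilde u_k)\le-\mathbb E\log Z_k$.

Choose $u_0\in\mathcal L_{N_q}$ with $r^2(u_0)\le1/N_q$. The ratio $\nu_{k+1}(u_0)/\nu_k(u_0)$ is always at least $1/2$. For $k\in G$ it is also at least $e^{-\gamma\ell_k(u_0)}/(2Z_k)$. The product of all the ratios is at most $|\mathcal L_{N_q}|$. Taking logarithms and expectations, with $\mathbb E\ell_k(u_0)=m_kr^2(u_0)$, yields

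$$
c_1\sum_{k\in G}m_k\mathbb Er^2(\tilde u_k)\le\log|\mathcal L_{N_q}|+2q\log2+\frac1{N_q}\sum_{k\in G}m_k.
$$

Now $\sum_{k\in G}m_k\ge(N_q-N_{2q})/5\ge N_q/10$. Divide by this sum and apply (7). Lemma 1(i) gives $q/N_q\le\rho$ and $N_q^{-2/3}\le\rho$, which completes the proof. □

**Theorem 1** *Under* (A1) *and* (A2),

$$
R_{\rm blind}\le C\min\Big\{1,\ \rho+\frac{d\log p}{N_q}\Big\},\qquad R_{\rm omni}\le C\min\Big\{1,\ \rho+\frac{d\log p}{N_{2q}}\Big\}.
$$

*Both bounds are attained with one round of communication, in which each machine sends three Gram matrices.*

*Proof* For the omniscient adversary, take $\mathcal L=\mathcal L_{N_{2q}}$ and $\delta=C\{\rho+(d\log p)/N_{2q}\}$ with $C$ large. If $\delta>\delta_0$, the estimator zero suffices, as $|\Theta_{12}|\le\Lambda$. Otherwise (7) and Lemma 1(i) verify the conditions of Lemma 5. Apply it to both choices of $e$, and take a quarter of the difference of the two estimates.

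For the blind adversary, the same estimator suffices if $N_q<2N_{2q}$. Otherwise take $\mathcal L=\{\tilde u_1,\dots,\tilde u_{2q}\}$ and $\delta=C\{\rho+(d\log p)/N_q\}$, where again we may assume $\delta\le\delta_0$. For large $C$, Lemma 6 and Markov's inequality give $\min_{\mathcal L}r^2\le\delta$ with probability at least $1-\alpha/4$. By (A2), $\log(2q)/N_{2q}\le2N_{2q}^{-2/3}\le2\rho$.

The list is independent of the uncorrupted second and third parts. Lemma 5 therefore applies conditionally on the first parts and on the adversary's draw. Over both choices of $e$, the failure probability is at most $\alpha$. □

## 5 Matching lower bounds

**Theorem 2** *Under* (A1) *and* $0\le2q<K$,

$$
R_{\rm blind}\ge c\min\Big\{1,\ \rho+\frac{d\log p}{N_q}\Big\},\qquad R_{\rm omni}\ge c\min\Big\{1,\ \rho+\frac{d\log p}{N_{2q}}\Big\}.
$$

*These bounds hold even if the machines transmit their raw data.*

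*Proof* We compare pairs of scenarios, each consisting of an adversary and a prior on $\mathcal G$ under which $\Theta_{12}$ is constant. Suppose that the two values of $\Theta_{12}$ differ by $\theta$ and that the laws of the received data are within $1/4$ in total variation. Then every estimator errs by at least $\theta/2$ with probability at least $3/8$ in one scenario, so the half-length is at least $\theta/2$.

*Step 1: the term $\rho$, with a blind adversary.* Put $\Delta=\min\{1,\rho/2\}$, $\theta=10^{-3}\Delta$, $J=J(\Delta)$ and $x_k=\Delta\sqrt{n_k}$. Compare $\Theta=I$ with $\Theta=I+\theta(e_1e_2^\top+e_2e_1^\top)$. Let $f_0,f_1$ be the corresponding densities of $m$ observations. For $m=1$, the integrals $\int f_1^2/f_0$ and $\int f_0^2/f_1$ equal $(1-\theta^2)(1-4\theta^2)^{-1/2}$ and $(1-\theta^2)^{-1}$. With Pinsker's inequality, this gives

$$
\int f_i^2/f_{1-i}\le e^{2m\theta^2},\qquad \mathrm{TV}(f_0,f_1)\le\theta\sqrt m. \tag{14}
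$$

The machines $k>J$ are left untouched. Together they contribute at most $\theta\sqrt{N_J}\le10^{-3}$ in total variation.

For each $k\le J$ we construct a density $g_k$ with $g_k\ge(1-\epsilon_{k,i})f_i$ for $i=0,1$, where now $m=n_k$. In scenario $i$, the adversary corrupts machine $k$ independently with probability $\epsilon_{k,i}$ and draws the replacement from $\{g_k-(1-\epsilon_{k,i})f_i\}/\epsilon_{k,i}$. This strategy is blind, and the received density is $g_k$ in both scenarios.

If $x_k\le6$, take $g_k\propto\max\{f_0,f_1\}$. By (14) and (2), we can take both probabilities to be at most $10^{-3}x_k\le0.007\varphi(x_k)$.

Let $1,\dots,j$ be the machines $k\le J$ with $x_k>6$, and assign them alternately to the two scenarios. Put $\eta_k=1000e^{-x_k^2}$. For a machine assigned to scenario $i$, take $\epsilon_{k,i}=1-\eta_k$ and $\epsilon_{k,1-i}=\epsilon:=10^{-4}\eta_k$. A suitable $g_k$ exists, because $(y-z)_+\le y^2/(4z)$ and (14) give

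$$
\int\max\{\eta_kf_i,(1-\epsilon)f_{1-i}\}\le1-\epsilon+\tfrac12\eta_k^2e^{2\cdot10^{-6}x_k^2}\le1.
$$

It remains to check the budget. Put

$$
M=\sum_{k\le j}\eta_k,\qquad W=\sum_{j<k\le J}\varphi(x_k),\qquad h=q-\lceil j/2\rceil.
$$

By (2) and (3), $j-M/1000+W\le2q$, and hence $2h\ge W-M/1000-1$. In either scenario, $|B|\le\lceil j/2\rceil-V+U$. Here $V$ counts the machines assigned to that scenario that stay uncorrupted, and $U$ counts all other corrupted machines. The $\eta_k$ are monotone and at most one, so

$$
\mathbb EV\ge(M-1)/2,\qquad \mathrm{Var}\,V\le M,\qquad \mathbb EU\le10^{-4}M+0.007W.
$$

The budget is exceeded only if $U\ge h+V+1$.

If $M\le400$, then $j\le2q$, $h\ge0$ and $W\le2h+2$. Markov's inequality gives $\mathbb P(U\ge h+1)\le0.054$. If $M>400$, Chebyshev's inequality gives $\mathbb P(V<M/4)\le0.05$. In that case $h+M/4\ge W/2+M/8$, and $U$ exceeds this value with probability at most $0.014$.

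Let the adversary corrupt no machine when its draw exceeds the budget. The two received laws are then within $2(0.064)+0.001<1/4$, so $R_{\rm omni}\ge R_{\rm blind}\ge c\min\{1,\rho\}$.

*Step 2: the dimension-dependent terms.* We use a sparse mixture of the type employed by Ren et al. [2015]. Given $N$, let $b^2=c_2\min\{1,(d\log p)/N\}$, with $c_2\le1/4$ a small absolute constant. Let $T$ be a uniformly random subset of $\{3,\dots,p\}$ of size $d-1$, and put

$$
v=\frac{e_1+e_2}{\sqrt2},\qquad \beta_T=\frac{b\,\mathbf 1_T}{\sqrt{d-1}},\qquad \Sigma_T=I+v\beta_T^\top+\beta_Tv^\top.
$$

The matrix $\Sigma_T^{-1}$ differs from $I$ only on a block of $d+1$ variables, and its eigenvalues lie in $[2/3,2]$. It thus belongs to $\mathcal G$, and its $(1,2)$ entry is $b^2/\{2(1-b^2)\}$.

Let $P_0$ be the law of $N$ observations under $I$, and $P_1$ their law under the mixture. Gaussian integration gives

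$$
1+\chi^2(P_1\|P_0)=\mathbb E(1-\beta_T^\top\beta_{T'})^{-N}\le\mathbb E\,p^{4c_2|T\cap T'|}\le\exp\Big\{\frac{d^2(p^{4c_2}-1)}{p-2}\Big\}, \tag{15}
$$

where $T'$ is an independent copy of $T$. The last step bounds the hypergeometric moment generating function by the binomial one (Hoeffding [1963]). Since $d^2\le p^{2/3}$ and $p\ge8$, a small $c_2$ ensures $\mathrm{TV}(P_0,P_1)\le1/4$.

A blind adversary can replace the data on the $q$ largest machines by zeros. Taking $N=N_q$ gives $R_{\rm blind}\ge c\min\{1,(d\log p)/N_q\}$.

For the omniscient adversary take $N=N_{2q}$, and let $\mathbf Z$ be the data on the machines $k>2q$.

- If the truth is $\Sigma_T$, the adversary replaces machines $q+1,\dots,2q$ by samples from $\mathcal N_p(0,I)$.
- If the truth is $I$, it draws $T$ from the conditional law of $T$ given $\mathbf Z$ under the mixture. It then replaces machines $1,\dots,q$ by samples from $\mathcal N_p(0,\Sigma_T)$.

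The conditional law of the received data given $\mathbf Z$ is the same in both scenarios. Their total variation distance is therefore $\mathrm{TV}(P_0,P_1)$, which gives $R_{\rm omni}\ge c\min\{1,(d\log p)/N_{2q}\}$. Combining the two steps completes the proof. □

**Remark 1** Suppose that all sizes equal $m$ and $q\le K/3$. Then (3) gives $\rho\asymp n^{-1/2}+q/(K\sqrt m)$, and $N_q\asymp N_{2q}\asymp n$. The two adversaries lead to the same rate, with the corruption term familiar from the balanced literature.

**Remark 2** For bounded $q$, Lemma 1(i) gives $\rho\asymp N_{2q}^{-1/2}$ for every split. Consider two powerful machines, several weak ones and $q=1$. If $N_2\to\infty$ and $N_2\le d\log p\le n_2/\sqrt{N_2}$, then

$$
R_{\rm blind}\asymp N_2^{-1/2},\qquad R_{\rm omni}\asymp1.
$$

The weak machines cannot estimate the entry consistently, even when pooled. They can still arbitrate between the two powerful ones, as long as the corrupted machine does not see the honest data. Confidentiality, which is one reason for distributing an analysis, thus has a statistical value of its own.

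## 6 Efficient inference

Let $n\to\infty$, with $p,d,q,K$ and the sizes depending on $n$. Call an estimator *efficient* against a class of adversaries if

$$
\frac{\sqrt n(\hat\Theta_{12}-\Theta_{12})}{(\Theta_{11}\Theta_{22}+\Theta_{12}^2)^{1/2}}\longrightarrow\mathcal N(0,1)
$$

in distribution, uniformly over $\mathcal G$ and that class. This is the limit obtained by Nezakati and Pircalabelu [2023] without corruption. Let $\eta_n$ be the share of the observations held by the $\min\{q^2,K\}$ largest machines.

**Theorem 3** *Assume* (A1) *and* $1\le q<K/2$. *For either class of adversaries, an efficient estimator exists if and only if* $d\log p=o(\sqrt n)$ *and* $\eta_n\to0$.

*Proof* *Sufficiency, against the omniscient adversary.* The conditions imply $q=o(\sqrt n)$ and $N_{2q}/n\to1$. By (7), also $\log|\mathcal L_n|=o(\sqrt n)$.

A uniformly random set $S$ of machines avoids a given set of at most $2q$ machines and has $n(S)\ge N_{2q}/2$ with probability at least $2^{-2q-1}$. As at the end of the proof of Lemma 4, we obtain a family $\mathcal S$ with the same covering and size properties and with $\log|\mathcal S|=O(q+\log n)$.

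We do not split the samples, and we compute the pilots over $\mathcal L_n$ from all the data on $S$. Apply Lemma 2 with $t=\log(n|\mathcal S|)$. There is then a deterministic $r_0^2=o(n^{-1/2})$ such that, with probability tending to one, all uncorrupted pilots lie in $\mathcal V=\{u\in\mathcal L_n:r^2(u)\le r_0^2\}$.

Choose $L\to\infty$ so slowly that $L^2\eta_n\to0$ and $Lr_0^2\log|\mathcal L_n|\to0$. Replace the score in (9) by

$$
\Psi(u,s)=\sum_{k>q^2}\psi_k(\|\mathbf X_ku\|_2^2/s^2),\qquad \psi_k(y)=L\sqrt{n_k}\tanh\Big(\frac{y-n_k}{L\sqrt{n_k}}\Big)-b_k,
$$

with $b_k$ chosen so that $\mathbb E\psi_k(\chi^2_{n_k})=0$. For $k>q^2$ we have $n_k\le\eta_nn/q^2$. Corruption therefore changes $\Psi$ by at most $2L\sqrt{\eta_nn}=o(\sqrt n)$.

Let $\zeta$ stack the vectors $\zeta_k$ from (6), and put $f_y(\zeta)=\sum_{k>q^2}\psi_k(y\|\zeta_k\|_2^2)$. For $y=1+O(n^{-1/2})$, the variables $(y\|\zeta_k\|_2^2-n_k)/\sqrt{n_k}$ have uniformly bounded moments of each order. Differentiation in $y$ gives $\mathbb E\psi_k(y\|\zeta_k\|_2^2)=(y-1)n_k\{1+o(1)\}$. The bound $|L\tanh(z/L)-z|\le|z|^3/L^2$ gives $\mathrm{Var}\{\psi_k(y\|\zeta_k\|_2^2)-\|\zeta_k\|_2^2\}=o(n_k)$. Both statements are uniform in $k$. As the omitted machines hold $o(n)$ observations,

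$$
f_y(\zeta)=\|\zeta\|_2^2-n+(y-1)n+o_p(\sqrt n). \tag{16}
$$

On the uncorrupted data, $\Psi(u,\sigma_*/\sqrt y)=f_{y(1+r^2)}(\zeta^u)$, where $r=r(u)$, $\zeta^u=\zeta\cos\vartheta+\zeta'\sin\vartheta$ and $\vartheta=\arctan r$. For $y\in[1/2,2]$, direct differentiation shows that $\|\nabla f_y\|_2^2\le CLn$ everywhere.

We now use the rotation argument of Maurey and Pisier (Pisier [1986]). Along the arc from $\zeta$ to $\zeta^u$, position and velocity are independent standard Gaussian vectors. Integrating along the arc and applying Jensen's inequality gives

$$
\mathbb E\exp[t\{f_y(\zeta^u)-f_y(\zeta)\}]\le\exp(Ct^2r^2Ln)\qquad\text{for all }t\in\mathbb R.
$$

By a union bound, replacing $\zeta^u$ by $\zeta$ costs $O_p\{r_0(Ln\log|\mathcal L_n|)^{1/2}\}=o_p(\sqrt n)$, uniformly over $\mathcal V$. Also $f_y\le f_{y(1+r^2)}\le f_{y(1+r_0^2)}$. Hence the right side of (16) is an expansion of $\Psi(u,\sigma_*/\sqrt y)$, uniformly over $u\in\mathcal V$ and all corruptions.

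Apply this expansion on finite grids of values of $\sqrt n(y-1)$ and use monotonicity in $y$. It follows that $\sigma_*^2/\hat s(u)^2=2-\|\zeta\|_2^2/n+o_p(n^{-1/2})$, with the same uniformity. The last paragraph of the proof of Lemma 5 transfers this to the estimator (13). With $\hat\Sigma$ the uncorrupted pooled sample covariance, we obtain

$$
\hat\sigma^{-2}=e^\top(2\Theta-\Theta\hat\Sigma\Theta)e+o_p(n^{-1/2}).
$$

Thus $\hat\Theta_{12}-\Theta_{12}=-\{\Theta(\hat\Sigma-\Sigma)\Theta\}_{12}+o_p(n^{-1/2})$. All bounds are uniform over $\mathcal G$, and Lyapunov's theorem gives efficiency.

*Necessity, against the blind adversary.* Suppose that $d\log p\ge c'\sqrt n$ along a subsequence, for some $c'>0$. Then $p\to\infty$. Use the mixture in (15) with $N=n$ and the smaller value $b^2=c_2c'/\sqrt n$. For $c_2<1/12$, its total variation distance from $P_0$ tends to zero. The values of $\sqrt n\,\Theta_{12}$ stay apart, which contradicts efficiency.

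Suppose instead that $\eta_n\ge\eta>0$ along a subsequence. Take the two matrices in Step 1 of the proof of Theorem 2, with $\theta=t/\sqrt n$ for a fixed $t\in(0,1/3)$. Efficiency forces the total variation distance between the received laws to be at least $2\Phi(t/2)-1-o(1)$.

Use the densities $g_k\propto\max\{f_0,f_1\}$ on the $\min\{q^2,K\}$ largest machines. By (14) and the Cauchy–Schwarz inequality, the corruption probabilities sum to at most $tq$. The budget is thus exceeded with probability at most $(tq)^{q+1}/(q+1)!\le(3t)^2$.

At most $(1-\eta)n$ observations remain. The Fisher information for $\theta$ at zero is one, so local asymptotic normality bounds their total variation distance by $2\Phi(t\sqrt{1-\eta}/2)-1+o(1)$. Consequently

$$
\Phi(t/2)-\Phi(t\sqrt{1-\eta}/2)\le9t^2,
$$

which is false for small $t$. □

**Remark 3** For equal sizes, the condition $\eta_n\to0$ reads $q=o(\sqrt K)$. If one machine holds a fixed share of the data, as in the simulation design of Nezakati and Pircalabelu [2023], no estimator retains the pooled normal limit against even one corrupted machine.

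## 7 Conclusion

Under (A1) and (A2), we have found the optimal length of a fixed-length confidence interval for an edge weight as a function of the machine sizes and the number of corrupted machines. The dimension-dependent part of the rate loses the $q$ largest machines to a blind adversary and the $2q$ largest to an omniscient one. The remaining part is $\rho$ in both cases. Full efficiency requires the $q^2$ largest machines to hold a vanishing share of the data.

These results concern statistical possibility, and we report no numerical study. The estimators search over supports and sets of machines, the constants are not optimized, and $q$, $d$ and $\Lambda$ are taken as known. The proofs also use Gaussianity, through (6) and the centring of the scores. We leave open whether the rates in (1) can be attained in polynomial time, and what the corresponding rates are for the whole matrix.

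## References

Arroyo, J. and E. Hou (2016). Efficient distributed estimation of inverse covariance matrices. In *IEEE Statistical Signal Processing Workshop*, pp. 1–5.

Battey, H., J. Fan, H. Liu, J. Lu, and Z. Zhu (2018). Distributed testing and estimation under sparse high dimensional models. *The Annals of Statistics 46*(3), 1352–1382.

Bousquet, O. and M. K. Warmuth (2002). Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research 3*, 363–396.

Canonne, C., S. B. Hopkins, J. Li, A. Liu, and S. Narayanan (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. In *IEEE Symposium on Foundations of Computer Science*.

Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. In *ACM Symposium on Theory of Computing*, pp. 47–60.

Chen, M., C. Gao, and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics 46*(5), 1932–1960.

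Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*(301), 13–30.

Huber, P. J. (1965). A robust version of the probability ratio test. *The Annals of Mathematical Statistics 36*(6), 1753–1758.

Jankova, J. and S. van de Geer (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics 9*(1), 1205–1229.

Kautz, W. and R. Singleton (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory 10*(4), 363–377.

Loh, P.-L. and X. L. Tan (2018). High-dimensional robust precision matrix estimation: Cellwise corruption under ε-contamination. *Electronic Journal of Statistics 12*(1), 1429–1467.

Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. *Electronic Journal of Statistics 13*(2), 5213–5252.

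Nezakati, E. and E. Pircalabelu (2023). Unbalanced distributed estimation and inference for the precision matrix in Gaussian graphical models. *Statistics and Computing 33*, 47.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer.

Portnoy, A., Y. Tirosh, and D. Hendler (2022). Towards federated learning with Byzantine-robust client weighting. *Applied Sciences 12*(17), 8847.

Qiao, M. and G. Valiant (2018). Learning discrete distributions from untrusted batches. In *Innovations in Theoretical Computer Science*.

Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics 43*(3), 991–1026.

Tu, J., W. Liu, X. Mao, and X. Chen (2021). Variance reduced median-of-means estimator for Byzantine-robust distributed inference. *Journal of Machine Learning Research 22*(84), 1–67.

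Yin, D., Y. Chen, K. Ramchandran, and P. Bartlett (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. In *International Conference on Machine Learning*, pp. 5650–5659.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics 34*(5), 2180–2210.

Zhu, B., L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, and M. I. Jordan (2023). Byzantine-robust federated learning with optimal statistical rates. In *Artificial Intelligence and Statistics*.
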